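# Second-Order Training Cannot Beat Momentum under On-Manifold Inseparability

Claude

*Autonomous unpublished manuscript*

## Abstract

Haldar, Xing, Song and Lin attribute adversarial vulnerability to the slow learning of a thin off-manifold feature, and they propose second-order optimization as a remedy. We determine how far this remedy extends. Suppose that the data have second moment at most one in every direction and that the two classes lie at heights $\pm1/\kappa$ over a hyperplane. One Newton step then classifies perfectly. We show that this advantage disappears if an arbitrarily small fraction of the points may lie farther from the hyperplane, on the correct side. In high dimension, the minimax classification error after $T$ iterations becomes $\Theta(\min\{1,\kappa^2/T^2\})$, the rate of Nesterov's method on a linear model. The lower bound holds for deterministic training with exact derivatives of any fixed order, any loss and any network depth. It also holds for randomized second-order training with inverse-polynomial precision and polynomially many arbitrary reweightings of the data per iteration.

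## 1 Introduction

A classifier can be accurate on clean data and still fail under very small input perturbations. Haldar et al. (2024) explain this through optimization. They model the data as a thin set around a manifold, with spread $\sigma_\parallel$ along it and $\sigma_\perp$ across it. When the classes have overlap $\nu$ on the manifold, the logistic loss falls quickly to about $\nu\log2$. Going lower requires the off-manifold feature, for which their gradient descent iteration count grows like $\kappa^2$, where $\kappa=\sigma_\parallel/\sigma_\perp$. They recommend second-order methods to remove the dependence on $\kappa$.

The recommendation works perfectly if every point lies at height exactly $\pm\sigma_\perp$ according to its class. Now allow a fraction $\eta$ of the points to lie farther out on their own side. These points are correctly labelled and have larger margins than all the others. They can nevertheless erase the information in the Hessian.

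**Example 1.** Let $\xi$ have mean zero and variance one. The covariance of $(\xi,-\xi)$ reveals that adding the two features cancels the noise. Let $A$ be independent of $\xi$, equal to $B$ with probability $1/(1+B^2)$ and to $-1/B$ otherwise. For large $B$, the pair $(A+\xi,A-\xi)$ is usually very close to $(\xi,-\xi)$, and its sum is never below $-2/B$. Yet its covariance is exactly $2I$.

Linking many such pairs gives our two main results.

**Theorem 1.1 (Informal version of Theorems 4.1 and 4.3).** *For every $\eta>0$, bringing the error a constant factor below $\nu/2$ takes $\Theta(\kappa/\sqrt\nu)$ iterations in the worst case in high dimension. Momentum on a linear model attains this count. No deterministic method improves on it by using higher derivatives, another loss or a deeper network.*

**Theorem 1.2 (Informal version of Theorem 4.2).** *The lower bound also holds, in polynomial dimension, for randomized second-order methods that receive approximate moments and may reweight or filter the data arbitrarily.*

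The resulting iteration counts are as follows.

| Derivatives used | $\eta=0$ | Any $\eta>0$ |
|---|---|---|
| First order | $\Theta(\kappa/\sqrt\nu)$ | $\Theta(\kappa/\sqrt\nu)$ |
| Any fixed order $p\ge2$ | $1$ | $\Theta(\kappa/\sqrt\nu)$ |

## 2 Related Works

**Convergence and robustness.** The iteration counts of Haldar et al. (2024) are written with $\Omega$, but their proofs concern sufficient counts on a compact parameter set. Smorodinsky et al. (2026) prove slow convergence of the robustness margin for gradient descent on a two-neuron network. Both papers study particular algorithms and models.

**First-order lower bounds.** Ouyang and Squires (2019) show that the $1/T^2$ loss rate is optimal for deterministic first-order logistic regression. For unit-norm data with margin $\gamma$, Zhang et al. (2025) prove an $\Omega(\gamma^{-2})$ bound for gradient-span methods on large datasets. Kornowski and Shamir (2024) prove an $\widetilde\Omega(\gamma^{-2/3})$ bound for matrix-vector queries. The last two results concern finding a perfect linear separator, and none of the three allows Hessian queries.

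**Higher-order lower bounds.** Arjevani et al. (2019) and Dorn (2026) show that higher derivatives need not improve on acceleration for general smooth convex functions. There the adversary chooses the objective and can make it flat in unexplored directions. Our adversary chooses only the data. The learner chooses the objective, so it can read the covariance and reweighted versions of it. Carmon et al. (2020b) give faster second-order methods for logistic regression in terms of the largest input norm, whereas our assumption bounds variances.

**Moment matching.** Dagan and Feldman (2020) prove that large-margin halfspaces are hard to learn with one round of statistical queries. They also match moments by placing a small mass far from the margin. Their queries are much more precise than those of Theorem 4.2, but are non-adaptive. Hiding a moment-matched distribution in a random subspace is due to Diakonikolas et al. (2017), and Lemma A.4 is a matrix-valued relative of estimates in Diakonikolas et al. (2023). Larsen et al. (2026) study the statistical harm caused by adding correctly labelled points.

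We use the chain principle of Nesterov (2004), in the higher-order form of Carmon et al. (2020a). We also use the resisting oracle of Nemirovski and Yudin (1983), and random rotations as in Woodworth and Srebro (2016). The new ingredient is a separable distribution whose conditional moments form such a chain. To our knowledge, it gives the first tight iteration lower bound on classification error for second- or higher-order training with a free choice of loss and a nonlinear output.

## 3 Problem Setup

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathrm{TV}$ for total variation distance. Labels are $y\in\{-1,1\}$, and $\ell(s)=\log(1+e^{-s})$. For a score $f$, put
$$
\mathcal L(f)=\mathbb E\,\ell(yf(x)),\qquad
\mathrm{err}_\beta(f)=\mathbb P\big(\exists\,\delta:\ |\delta|\le\beta,\ yf(x+\delta)\le0\big).
$$
The clean error is $\mathrm{err}=\mathrm{err}_0$. All functions and decision rules are measurable.

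### 3.2 Assumption on Data Distribution

Normalize $\sigma_\parallel=1$ and $\sigma_\perp=1/\kappa$, with $\kappa\ge2$. Let $\mathcal P_D(\kappa,\eta)$ consist of the laws on $\mathbb R^D\times\{-1,1\}$ that have finite moments and satisfy:

- **(A1)** $\mathbb E\,xx^\top\preceq I$.
- **(A2)** For some unit vector $u$, we have $y\langle u,x\rangle\ge1/\kappa$ almost surely, with equality with probability at least $1-\eta$.

The manifold is $u^\perp$, and the learner does not know $u$. For $\eta=0$ and balanced classes, the off-manifold feature is binary with standard deviation $1/\kappa$.

**Overlapping coefficient.** Following Haldar et al., let $\mathrm{OVL}$ be one minus the total variation distance between the two class-conditional laws of $x_\parallel=x-\langle u,x\rangle u$.

### 3.3 Models

#### 3.3.1 Exact learners

An *exact learner of order $p$ and width $m$* is deterministic. In each of $T$ rounds it chooses $W\in\mathbb R^{m\times D}$ and receives
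$$
\mathbb E\big[\phi(Wx,y)\,x^{\otimes j}\big]\qquad\text{for all bounded }\phi\text{ and all }0\le j\le p.
$$
It then outputs $f(x)=F(Wx)$ for a final $W\in\mathbb R^{m\times D}$ and an arbitrary $F$. Computation is unrestricted.

The answers also determine the corresponding moments for unbounded $\phi$, whenever these exist. For a network $F_\theta(Wx)$, each differentiation in $W$ produces one factor of $x$. The learner therefore knows every derivative up to order $p$ of every loss that can be differentiated under the expectation. This includes adversarial losses, which depend on $x$ only through $Wx$. For $p\ge2$ it also knows the Fisher matrix, the KFAC factors and the batch-normalization statistics.

#### 3.3.2 Approximate learners

An *approximate second-order learner with exponent $q\in\mathbb N$* may be randomized. In each round it submits up to $D^q$ arbitrary weight functions $\phi:\mathbb R^D\times\{-1,1\}\to[-1,1]$. For each one it receives
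$$
\mathbb E[\phi],\qquad \mathbb E[\phi\,x],\qquad \mathbb E[\phi\,xx^\top].
$$
The answers carry adversarial errors of at most $D^{-7/10}$, $D^{-1/5}$ and $D^{-1/5}$, in absolute value, Euclidean norm and operator norm respectively. These are the orders of the sampling errors for $D^{7/5}$ standard Gaussian inputs. The output is any function $f$.

This model has no first-layer bottleneck, and its weights can implement clipping and outlier removal.

## 4 Main Results

### 4.1 Motivation

Consider label-signed features of the form
$$
h+\xi_1,\quad \xi_2-\xi_1,\quad\ldots,\quad \xi_N-\xi_{N-1},\quad-\xi_N.
$$
Their sum is $h$, so together they determine the label with margin about $h/\sqrt N$. Without the last feature, they amount to $N$ noisy observations of $h$. These say almost nothing about the label when $h\sqrt N$ is small. Thus a margin of order $1/N$ can require all $N+1$ features.

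After a rotation, a first-order learner discovers the features one at a time. A second-order learner sees the whole chain in the covariance. Applying Example 1 to every link removes this shortcut. Conditioning on the known features then exposes only the next one, and the margin loses only the total drift of order $N/B$.

### 4.2 Theorems

For the lower bounds, fix
$$
0<\nu\le1,\qquad 0<\eta\le\varepsilon\le\tfrac14,\qquad 1\le T\le\frac{\varepsilon\kappa}{40\sqrt\nu}.\tag{1}
$$

**Theorem 4.1 (Exact derivatives of any order).** *Assume (1). Let $p,m\ge1$ and $D\ge m(2T+2)+2$. For every exact $T$-round learner of order $p$ and width $m$, there is a $P\in\mathcal P_D(\kappa,\eta)$ with $(1-2\varepsilon)\nu\le\mathrm{OVL}\le\nu$ on which its output satisfies*
$$
\mathrm{err}(f)\ge(1-3\varepsilon)\frac\nu2,\qquad \mathcal L(f)\ge(1-3\varepsilon)\,\nu\log2.\tag{2}
$$
*For $p=1$, this also holds with $\eta=0$.*

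**Theorem 4.2 (Randomization and reweighting).** *Assume (1), and let $D\ge(\kappa/(\nu\eta))^{C_q}$, where $C_q$ depends only on $q$. There are a random $P\in\mathcal P_D(\kappa,\eta)$, always satisfying $(1-2\varepsilon)\nu\le\mathrm{OVL}\le\nu$, and a valid oracle for it, such that every approximate $T$-round second-order learner with exponent $q$ satisfies (2) in expectation.*

**Theorem 4.3 (Momentum matches).** *For every $T\ge1$ and every $P\in\mathcal P_D(\kappa,1)$, projected accelerated gradient descent on a smoothed hinge loss returns after $T$ steps a linear score with*
$$
\mathrm{err}_{1/(2\kappa)}(f)\le 36\,\kappa^2/T^2.
$$
*This holds with exact gradients, and in the approximate model when $D\ge(T+1)^{10}$.*

Take $\varepsilon=1/4$ and $\nu=\min\{1,(\kappa/(160T))^2\}$ in (1). In sufficiently high dimension, the minimax error in both models is then
$$
\Theta\big(\min\{1,\kappa^2/T^2\}\big)\qquad\text{for every }\eta>0.
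$$
The constants do not depend on $p$, $m$, $q$ or $\eta$. The same rate holds for robust error at every radius up to $1/(2\kappa)$.

**The threshold $\nu\log2$.** In our instances, scaling up a single known feature drives the loss to $\nu\log2$. The threshold identified by Haldar et al. is therefore the exact level at which all these learners stall.

**Accuracy before robustness.** Adding one very thin feature makes clean training fast and leaves robust learning as slow as before.

**Corollary 4.4.** *Assume (1), and let $0<\beta\le1/6$ and $D\ge m(2T+2)+3$. For every exact $T$-round learner of order $p$ and width $m$, there is a $P\in\mathcal P_D(\kappa,\eta)$ such that:*

1. *Newton's method for logistic regression, started at zero, has zero error and loss at most $e^{-t}$ after every $t\ge1$ steps.*
2. *Some linear score has zero robust error at every radius below $1/\kappa$.*
3. *The learner's output has $\mathrm{err}_\beta(f)\ge(1-3\varepsilon)\nu/2$.*

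Here $\beta$ can be arbitrarily small compared with $1/\kappa$.

## 5 What second-order optimization can gain

**Proposition 5.1.** *Suppose that some $w^*$ satisfies $y\langle w^*,x\rangle=1$ almost surely, as happens when $\eta=0$. Newton's method for logistic regression, started at zero and using the pseudoinverse, has zero error and loss at most $e^{-t}$ after $t\ge1$ steps.*

*Proof.* Let $\Sigma=\mathbb E\,xx^\top$, so that $\mathbb E\,yx=\Sigma w^*$. Suppose that all margins currently equal $s$. The gradient is $\ell'(s)\Sigma w^*$ and the Hessian is $\ell''(s)\Sigma$. The step raises every margin by $-\ell'(s)/\ell''(s)=1+e^{-s}>1$. Induction and $\ell(t)\le e^{-t}$ finish the proof. ∎

**One whitening is optimal.** For $K\ge2$, consider the laws for which some $w$ has $y\langle w,x\rangle\ge1$ almost surely and $\mathbb E\langle w,x\rangle^2\le K^2$. One exact second-order round gives $\Sigma$. After whitening on its range, Theorem 4.3 gives error at most $36K^2/T^2$ in $T$ further gradient steps. This class contains $\mathcal P_D(K,\eta)$. By Theorem 4.1, one Hessian followed by momentum is therefore optimal on it in high dimension, up to a constant, among exact learners of every fixed order.

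## 6 Discussion and Conclusion

Second-order training removes the dependence on $\kappa$ when the off-manifold feature is thin in mean square. Thinness on all but an arbitrarily small fraction of the data gives it no worst-case advantage over momentum, even with correct labels and no loss of margin.

Our instances are not the uniform boxes of Haldar et al. Their typical on-manifold coordinates are correlated, and their rare points inflate the off-manifold variance. They limit how far the second-order remedy can be generalized beyond that model.

The bounds concern high dimension and access through moments, so they do not cover learners that inspect individual samples. For $p\le2$, the rare displacements are polynomial in $\kappa/(\nu\eta)$. For $p\ge3$, we add points whose size we do not bound polynomially. We leave open whether Theorem 4.2 extends to third moments or to exact answers.

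## A Proofs

### A.1 The hard distribution

Set
$$
N=2T+2,\qquad \alpha=\frac1{\sqrt{2\nu}},\qquad h=\frac{2\sqrt{N\nu}}\kappa,\qquad
B=\max\Big\{\frac{N+1}h,\sqrt{\frac{2(N+1)}\eta}\Big\}.
$$
Since $4\le N\le4T$, condition (1) gives $h\sqrt N\le\varepsilon/5$. Also $\alpha h/\sqrt{2N}=1/\kappa$.

Let $A_1,\dots,A_{N+1}$ be copies of the variable $A$ in Example 1, which has mean zero and variance one. Let $\xi_1,\dots,\xi_N$ have density $s_0^{-1}\cos^2(\pi s/(2s_0))$ on $[-s_0,s_0]$, where $s_0=(1/3-2/\pi^2)^{-1/2}<3$. This density is symmetric, with variance one and Fisher information $\pi^2/3-2<4/3$. All these variables are independent. Define
$$
L_j=\frac{A_j+\xi_j}2,\qquad R_j=\frac{A_j-\xi_j}2\qquad(1\le j\le N),
$$
$$
L_{N+1}=\frac{A_{N+1}}{\sqrt2},\qquad R_0=h+\frac{N+1/\sqrt2}{B}\in[h,2h],
$$
and put $c_j=R_j+L_{j+1}$ for $0\le j\le N$. Then
$$
\sum_{j=0}^Nc_j=R_0+\sum_{j=1}^NA_j+\frac{A_{N+1}}{\sqrt2}\ge h.\tag{3}
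$$
Equality holds on the event $\mathcal G$ that every $A_j$ equals $-1/B$, and $\mathbb P(\mathcal G)\ge1-\eta/2$.

Apart from the constant $R_0$, the variables $L_j,R_j$ are centred and pairwise uncorrelated, with variance $1/2$. For $1\le t\le N$, let $\mathcal F_t$ be generated by $(A_j,\xi_j)_{j\le t}$. It determines $c_0,\dots,c_{t-1}$ and $R_t$, and it is independent of the later links. So $a=(c_t,\dots,c_N)$ satisfies
$$
\mathbb E[a\mid\mathcal F_t]=R_t\mathbf e_1,\qquad
\mathbb E[aa^\top\mid\mathcal F_t]=I+(R_t^2-\tfrac12)\mathbf e_1\mathbf e_1^\top,\tag{4}
$$
where $\mathbf e_1$ is the first coordinate vector.

Choose orthonormal vectors $v_*,v_0,\dots,v_N$ in $\mathbb R^D$. Let $g$ be an independent standard Gaussian on their orthogonal complement. Put
$$
Z=\alpha\Big(\frac{c_0}{\sqrt N}v_0+\sum_{j=1}^Nc_jv_j+g\Big),\qquad
u=\frac{\sqrt N\,v_0+\sum_{j=1}^Nv_j}{\sqrt{2N}},\qquad
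z^\circ=\frac{v_*}2+\frac{\sqrt2}\kappa v_0.
$$
Then $|u|=1$ and $\langle u,z^\circ\rangle=1/\kappa$. By (3), $\langle u,Z\rangle\ge1/\kappa$, with equality on $\mathcal G$.

Let $\mu$ be the law of $Z$, and $\mu_{\mathcal G}$ its law given $\mathcal G$. For a probability measure $\tilde\mu$, define $P[\tilde\mu]$ by drawing $y$ uniformly and, independently,
$$
yx\sim(1-\nu)\delta_{z^\circ}+\nu\tilde\mu.
$$
Call $\tilde\mu$ *admissible* if it has finite moments and:

- it is supported on $v_*^\perp\cap\{z:\langle u,z\rangle\ge1/\kappa\}$;
- $\tilde\mu\ge(1-\eta)\mu_{\mathcal G}$;
- $\mathbb E\,xx^\top\preceq\frac{31}{32}I$ under $P[\tilde\mu]$.

Call $\lambda:\mathbb R\to[0,1]$ a *test loss* if $\lambda(s)+\lambda(-s)\ge1$ for all $s$. Both $\mathbf 1\{s\le0\}$ and $\min\{1,\ell(s)/(2\log2)\}$ are test losses. To prove (2), it suffices to show $\mathbb E\lambda(yf(x))\ge(1-3\varepsilon)\nu/2$ for every test loss.

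**Lemma A.1.** *The measure $\mu$ is admissible. For every admissible $\tilde\mu$, the law $P[\tilde\mu]$ belongs to $\mathcal P_D(\kappa,\eta)$ and has $(1-2\varepsilon)\nu\le\mathrm{OVL}\le\nu$. If $f$ depends only on the projection of $x$ onto $v_N^\perp$, then $\mathbb E\lambda(yf(x))\ge(1-2\varepsilon)\nu/2$ for every test loss.*

*Proof.* Let $J_0=\mathrm{span}(v_*,v_0)$. The second moment under $P[\mu]$ is block diagonal and equals $I/2$ on $J_0^\perp$. On $J_0$ its norm is at most
$$
|z^\circ|^2+\frac{R_0^2+1/2}{2N}\le\frac34+\frac3{16}=\frac{15}{16}.
$$
So $\mu$ is admissible. Membership in $\mathcal P_D(\kappa,\eta)$ follows directly from admissibility.

On $\mathcal G$, the partial sums are
$$
c_0+\dots+c_t=R_0-\frac{t+1/2}B+\frac{\xi_{t+1}}2\qquad(0\le t<N).
$$
They form a vector $\theta+\xi/2$ with $\theta\in[h,2h]^N$. Differentiating the product density along a segment and applying Cauchy–Schwarz gives $\mathrm{TV}(\xi,\xi+\delta)\le\frac12\sqrt{4/3}\,|\delta|$. Since $\xi$ is symmetric, every $\theta\in[0,2h]^N$ satisfies
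$$
\mathrm{TV}\big(\theta+\xi/2,\,-(\theta+\xi/2)\big)\le2\sqrt{4/3}\cdot2h\sqrt N\le\varepsilon.\tag{5}
$$

The projection of $Z$ onto $v_N^\perp$ is a linear function of the partial sums and $g$. Given $\mathcal G$, its law is therefore within $\varepsilon$ of its reflection.

The same holds for the projection onto $u^\perp$, which equals $Z-u/\kappa$ on $\mathcal G$. Subtracting $u/\kappa$ lowers $c_0$ by $h/2$ and every other $c_j$ by $h/(2N)$. The new total is zero, so this projection is a linear function of $g$ and the new partial sums. Their means lie in $[0,2h]$, and (5) applies.

For either projection, the two class-conditional laws $P_+$ and $P_-$ thus share mass at least $\nu(1-\eta)(1-\varepsilon)\ge(1-2\varepsilon)\nu$. Their common part lies in $v_*^\perp$, so its mass is at most $\nu$. For the projection onto $v_N^\perp$,
$$
\mathbb E\lambda(yf(x))=\tfrac12\int\lambda(f)\,dP_++\tfrac12\int\lambda(-f)\,dP_-,
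$$
which is at least half the shared mass. ∎

### A.2 Conditional moments

Assume $D\ge mN+2$. Extend $J_0$ to an orthogonal decomposition $\mathbb R^D=J_0\oplus\dots\oplus J_N$, with $v_t\in J_t$ and $\dim J_t\ge m$ for $t\ge1$. Write $z_{<t}$ and $z_{\ge t}$ for the projections onto $J_{<t}=\bigoplus_{s<t}J_s$ and its complement $J_{\ge t}$. Let $\Gamma_t$ be the group of orthogonal maps that fix $J_0,\dots,J_t$ pointwise.

A finite measure $\mu'$ with finite moments is *$p$-blind at level $t$* if
$$
\int\phi(z_{<t})\,\psi(Oz_{\ge t})\,d\mu'=\int\phi(z_{<t})\,\psi(z_{\ge t})\,d\mu'
$$
for all $O\in\Gamma_t$, all bounded $\phi$ and all polynomials $\psi$ of degree at most $p$. By dominated convergence, the identity extends to $\phi$ of polynomial growth.

**Lemma A.2.** *The measure $\mu$ is $2$-blind at every level $1\le t\le N$.*

*Proof.* Condition on $\mathcal F_t$ and $g_{<t}$, which determine $Z_{<t}$. By (4), the vector $Z_{\ge t}/\alpha$ has conditional mean $R_tv_t$. Its conditional second moment on $J_{\ge t}$ is $I+(R_t^2-\frac12)v_tv_t^\top$. Both are fixed by $\Gamma_t$. ∎

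Higher moments can be hidden at an arbitrarily small cost in variance.

**Lemma A.3.** *For every $p$, there is an admissible $\tilde\mu$ that is $p$-blind at every level.*

*Proof.* For $p\le2$ take $\mu$. Otherwise let $\Lambda\ge1$ be a large parameter. Constants in this proof may depend on everything except $\Lambda$.

Let $\rho_t$ be the uniform law on the ball in $J_{\ge t}$ with centre $v_t$ and radius $1/(2\sqrt{2N})$. It is $\Gamma_t$-invariant. Let $a_t\sim\rho_t$ be independent of $Z$. For $t=N-1,\dots,1$, we construct weights $0\le w_t\le O(\Lambda^{-3})$ and measures $\mu_t$ given by
$$
\int F\,d\mu_t=\mathbb E\big[w_t(Z_{<t},a_t)\,F(Z_{<t}+\Lambda a_t)\big].
$$
We arrange that $\mu^{(t)}=\mu+\sum_{s=t}^{N-1}\mu_s$ is $p$-blind at levels $t,\dots,N$. This holds for $\mu^{(N)}=\mu$ because $\Gamma_N$ is trivial.

*Choosing the weights.* Suppose that $\mu^{(t+1)}$ has been built. Split a polynomial $\psi$ of degree at most $p$ on $J_{\ge t}$ by degree as $\psi^{\le2}+\psi^{>2}$. Define
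$$
\mathcal T_b(\psi)=\mathbb E\Big[\psi^{>2}\Big(\frac{Z_{\ge t}}\Lambda\Big)+\sum_{s=t+1}^{N-1}w_s(Z_{<s},a_s)\,\psi\Big(\frac{(Z_{<s})_{\ge t}}\Lambda+a_s\Big)\ \Big|\ Z_{<t}=b\Big].
$$
For bounded $\phi$, we then have
$$
\int\phi(z_{<t})\,\psi(z_{\ge t}/\Lambda)\,d\mu^{(t+1)}
=\mathbb E\big[\phi(Z_{<t})\,\psi^{\le2}(Z_{\ge t}/\Lambda)\big]+\mathbb E\big[\phi(Z_{<t})\,\mathcal T_{Z_{<t}}(\psi)\big].\tag{6}
$$

The $c_j$ are bounded and $g_{\ge t}$ is independent of $Z_{<t}$. So $\mathcal T_b$ is $O(\Lambda^{-3})$ on each monomial, uniformly in $b$. The polynomials of degree at most $p$ form a finite-dimensional subspace of $L^2(\rho_t)$. Hence there is a unique such polynomial $Q_b$, measurable in $b$, with
$$
\mathcal T_b(\psi)=\int Q_b\,\psi\,d\rho_t\qquad\text{for all }\psi\text{ of degree at most }p.
$$
It satisfies $|Q_b|\le C\Lambda^{-3}$ on the support of $\rho_t$. Set $w_t(b,a)=C\Lambda^{-3}-Q_b(a)$.

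*Level $t$.* Adding $\mu_t$ replaces the last term of (6) by $C\Lambda^{-3}\,\mathbb E\phi(Z_{<t})\int\psi\,d\rho_t$. This expression is $\Gamma_t$-invariant. So is the first term on the right of (6), by Lemma A.2.

*Higher levels.* Let $O\in\Gamma_{t+1}$ and replace $\psi$ by $\psi\circ O$ in (6). The left side is unchanged by blindness at level $t+1$. The first term on the right is unchanged by Lemma A.2. Since $\phi$ is arbitrary, $\mathcal T_b(\psi\circ O)=\mathcal T_b(\psi)$ for almost every $b$. Uniqueness gives $Q_b\circ O=Q_b$, so $\mu_t$ is $O$-invariant. It is therefore blind at every level above $t$. This completes the induction.

*Admissibility.* The added measures have total mass $O(\Lambda^{-3})$ and second moment $O(\Lambda^{-1})$. They are supported on $v_*^\perp$. Moreover, $\langle u,Z_{<t}\rangle$ is bounded and $\langle u,a_t\rangle\ge1/(2\sqrt{2N})$. So every added point has margin at least $1/\kappa$ for large $\Lambda$.

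The original measure satisfies $\mu\ge(1-\eta/2)\mu_{\mathcal G}$ and gives the second-moment bound $15/16$. Both bounds have slack, so the normalization of $\mu^{(1)}$ is admissible for large $\Lambda$. ∎

### A.3 Exact learners

**Proof of Theorem 4.1.** Take $\tilde\mu$ from Lemma A.3 and let $(x,y)\sim P[\tilde\mu]$. Since $z^\circ\in J_0$, both class-conditional laws are $p$-blind at every level. For orthogonal $U$, let $P_U$ be the law of $(Ux,y)$. Regard the output matrix as query number $T+1$.

We show by induction on $0\le s\le T+1$ that there is a $U_s$ such that, on $P_{U_s}$, the rows of the first $s$ queries lie in $U_sJ_{<2s}$. For $s=0$ take $U_0=I$.

Suppose that $U_s$ is given, with $s\le T$, and let $W_1,\dots,W_{s+1}$ be the queries on $P_{U_s}$. For $O\in\Gamma_{2s}$ and $i\le s$, the answer to $W_i$ on $P_{U_sO}$ consists of the moments
$$
\mathbb E\big[\phi(W_iU_sx_{<2s},y)\,(U_sOx)^{\otimes j}\big],\qquad j\le p.
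$$
By blindness at level $2s$, these do not depend on $O$. The learner therefore makes the same first $s+1$ queries on every $P_{U_sO}$.

Project the row space of $W_{s+1}U_s$ onto $J_{\ge2s+1}$. The result has dimension at most $m$, so it lies in $OJ_{2s+1}$ for some $O\in\Gamma_{2s}$. Setting $U_{s+1}=U_sO$ completes the induction.

For $U=U_{T+1}$, the output depends only on the projection onto $UJ_{<N}$, which is orthogonal to $Uv_N$. Lemma A.1 gives (2).

For $p=1$ and $\eta=0$, set every $A_j=0$ and $1/B=0$. Then (3) is always an equality. The covariance of $Z$ and the constant $R_0$ only decrease, so Lemma A.1 remains valid. The first identity in (4) still holds and gives $1$-blindness. The same induction applies. ∎

**Proof of Corollary 4.4.** Extend a law on $\mathbb R^{D-1}\times\{-1,1\}$ by appending the coordinate $\beta y$. Each query to the extended law can be answered from one query to the original law, because weights may depend on $y$. The given learner thus defines a learner in dimension $D-1$ with output $x\mapsto f(x,0)$. Apply Theorem 4.1 to it and extend the resulting law.

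By Cauchy–Schwarz and admissibility, the extended second moment has norm at most $31/32+\beta^2\le1$. The old off-manifold direction gives (A2) and item 2. The new coordinate and Proposition 5.1 give item 1. Setting that coordinate to zero is a perturbation of norm $\beta$, which gives item 3. ∎

### A.4 Arbitrary weights

The next lemma shows that a fixed weight function sees only the first two moments of a distribution hidden in a random subspace.

Let $V$ be a uniformly random $d\times k$ matrix with orthonormal columns, and let $g\sim N(0,I_d)$ be independent of it. For $a\in\mathbb R^k$, put
$$
X_a=Va+(I-VV^\top)g,\qquad H(x)=\big(\sqrt d,\ x,\ xx^\top-I\big).
$$
We view $H(x)$ as a Euclidean vector, using the Frobenius norm on its last component.

**Lemma A.4.** *Let $r\ge1$ be an integer, $d\ge\max\{2k,C_r\}$, and $\phi:\mathbb R^d\to[-1,1]$. Let $\omega$ be a signed measure on $\mathbb R^k$ with finite absolute moments that integrates every polynomial of degree at most two to zero. Define*
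$$
\Delta(V)=\Big|\int\mathbb E_g\big[\phi(X_a)H(X_a)\big]\,\omega(da)\Big|.
$$
*Then*
$$
\big(\mathbb E_V\Delta^{2r}\big)^{1/(2r)}\le C_r\,d^{-1/4}\int(1+|a|^2)^{5r}\,|\omega|(da).
$$

*Proof.* *Reduction to Gram matrices.* Take $a_1,\dots,a_{2r}\in\mathbb R^k$. Form $X_i=X_{a_i}$ with a common $V$ and independent Gaussians. Their Gram matrix is $G=S+Y$, where $S$ is the Gram matrix of the $a_i$ and $Y$ is Wishart with $n=d-k$ degrees of freedom. On the positive definite cone, $Y$ has density
$$
\mathfrak p(Y)\propto(\det Y)^{(n-2r-1)/2}e^{-\operatorname{tr}Y/2}.
$$

The joint law of the $X_i$ is invariant under a common orthogonal map. Given $G$, it is therefore uniform on one orbit. So $\Phi(G)=\mathbb E[\prod_i\phi(X_i)\mid G]$ can be chosen independently of the $a_i$, with $|\Phi|\le1$. Also
$$
\langle H(X_i),H(X_j)\rangle=2d+G_{ij}+G_{ij}^2-G_{ii}-G_{jj}.
$$
Let $\mathcal K(G)$ be the product of these expressions over the pairs $(1,2),\dots,(2r-1,2r)$. Expanding $\Delta^{2r}$ gives
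$$
\mathbb E_V\Delta^{2r}=\int\Psi(S)\,d\omega^{\otimes2r},\qquad
\Psi(S)=\int\Phi(G)\,\mathcal K(G)\,\mathfrak p(G-S)\,dG.\tag{7}
$$
Extend $\Phi$ and $\mathfrak p$ by zero outside the cone. For large $n$, the density $\mathfrak p$ is $C^{3r}$ with exponentially decaying derivatives. We may therefore differentiate $\Psi$ under the integral.

*Derivative bounds.* The variables $\|Y-nI\|/\sqrt n$ and $n\|Y^{-1}\|$ have bounded moments of each fixed order for large $n$. For the first, the entries of $Y-nI$ are sums of $n$ independent centred variables. For the second, each diagonal entry of $Y^{-1}$ is distributed as $1/\chi^2_{n-2r+1}$.

The directional derivatives of $\log\mathfrak p$ are
$$
\partial_S\log\mathfrak p=\tfrac12\operatorname{tr}\big[Y^{-1}\big((n-2r-1)I-Y\big)S\big],
$$
$$
\partial_S^j\log\mathfrak p=\tfrac{n-2r-1}2\,(-1)^{j-1}(j-1)!\,\operatorname{tr}\big[(Y^{-1}S)^j\big]\qquad(j\ge2).
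$$
For every $j\ge1$, the $j$th derivative is thus $O(\|S\|^jn^{-j/2})$ in each fixed moment. The ratio $\partial_S^{3r}\mathfrak p/\mathfrak p$ is a sum of products of these derivatives with total order $3r$. By Hölder's inequality, its $L^2$ norm is at most $C_r\|S\|^{3r}d^{-3r/2}$.

For $s\in[0,1]$, each of the $r$ factors of $\mathcal K(sS+Y)$ is $O(d(1+\|S\|)^2)$ in each fixed moment. Cauchy–Schwarz now gives
$$
\big|\partial_s^{3r}\Psi(sS)\big|\le C_r\,d^{-r/2}(1+\|S\|)^{5r}\le C_r\,d^{-r/2}\prod_{i=1}^{2r}(1+|a_i|^2)^{5r}.\tag{8}
$$

*Cancellation.* The Taylor polynomial of $\Psi$ at zero of degree $3r-1$ has degree at most $6r-2$ in $(a_1,\dots,a_{2r})$. Each of its monomials has degree at most two in some $a_i$, so it integrates to zero in (7). The remainder is bounded by (8). Integrating that bound and taking the $2r$th root proves the lemma. ∎

**Proof of Theorem 4.2.** Fix $v_*$ and $v_0$. Draw the orthonormal vectors $v_1,\dots,v_N$ uniformly in $J_0^\perp$, and let $P=P[\mu]$. Lemma A.1 gives class membership and the overlap bounds.

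*Surrogate answers.* For round $t\le T$, let $E_t$ be the orthogonal complement of $v_*,v_0,\dots,v_{t-1}$. Put
$$
d=D-t-1,\qquad k=N-t+1,\qquad V=(v_t,\dots,v_N),\qquad a=(c_t,\dots,c_N).
$$
Identifying $E_t$ with $\mathbb R^d$, we have $Z=b+\alpha X_a$. For fixed $v_0,\dots,v_{t-1}$, the vector $b\perp E_t$ is $\mathcal F_t$-measurable.

Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. Define
$$
\pi_a(s)=1+\langle a,s\rangle+\tfrac12\langle aa^\top-I,\,ss^\top-I\rangle,\qquad
\omega_a=\delta_a-\pi_a\gamma_k.
$$
The signed measure $\pi_a\gamma_k$ has mass $1$, first moment $a$ and second moment $aa^\top$. Hence $\omega_a$ satisfies the hypothesis of Lemma A.4.

With $g'$ an independent standard Gaussian on $E_t$, define a signed measure $\hat\mu_t$ by
$$
\int F\,d\hat\mu_t=\mathbb E\big[F(b+\alpha g')\,\pi_a(V^\top g')\big].
$$
By (4), conditioning on $\mathcal F_t$ and $g'$ replaces the last factor by
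$$
1+R_t\langle v_t,g'\rangle+\tfrac12(R_t^2-\tfrac12)\big(\langle v_t,g'\rangle^2-1\big).
$$
So $\hat\mu_t$ depends on the random vectors only through $v_1,\dots,v_t$.

Define the *surrogate run* by answering round $t$ with $\hat\mu_t$ in place of $\mu$. In this run, the round-$t$ queries depend only on the learner's coins and $v_1,\dots,v_{t-1}$. Given these, $V$ is uniform in $E_t$.

*Validity of the answers.* Fix a round-$t$ query $\phi$. For each $y,b,a$, apply Lemma A.4 to $\omega_a$ and the weight $X\mapsto\phi(y(b+\alpha X),y)$. Let $\Delta$ be the resulting norm.

Expanding $x=y(b+\alpha X)$ shows that the true and surrogate zeroth moments differ by at most $\Delta/\sqrt d$. The first and second moments differ by at most $C(1+|b|+\alpha)^2\Delta$.

The quantities $N$, $B$, $\alpha$, $|a|$ and $|b|$ are all bounded by fixed powers of $\kappa/(\nu\eta)$. Average over $y,b,a$ with Minkowski's inequality, and then apply Markov's inequality. The probability that the surrogate answer violates a tolerance is at most
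$$
\big(MD^{-1/4+1/5}\big)^{2r}=M^{2r}D^{-r/10},\qquad M=(\kappa/(\nu\eta))^{C_r}.
$$
Take $r=10(q+1)$. By a union bound over at most $TD^q$ queries, all surrogate answers are valid except with probability $TM^{2r}/D$.

Let the actual oracle return the surrogate answer when it is valid and the exact answer otherwise. The actual and surrogate runs then differ with probability at most $TM^{2r}/D$.

*The output.* Condition on the coins and on $v_1,\dots,v_{N-1}$. This fixes the surrogate output $f$, while $v_N$ is uniform in a space of dimension $d'=D-N-1$.

Given the chain variables, $c_Nv_N+g$ is spherically symmetric in that space, with squared norm $c_N^2+\chi^2_{d'-1}$. On $\mathcal G$ we have $|c_N|\le3$. The $\chi^2_{d'-1}$ density is unimodal with maximum $O(D^{-1/2})$, so a shift by $s$ changes it by $O(|s|/\sqrt D)$ in total variation. A standard Gaussian has squared norm $\zeta^2+\chi^2_{d'-1}$, with an independent $\zeta\sim N(0,1)$. Hence $c_Nv_N+g$ is within $C/\sqrt D$ of a standard Gaussian that is independent of the chain variables.

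After this replacement, $Z$ is a linear function of the partial sums and an independent symmetric vector. Inequality (5) and the last step of Lemma A.1 then apply. For every test loss, the actual output therefore satisfies
$$
\mathbb E\,\lambda(yf(x))\ge(1-2\varepsilon)\frac\nu2-\frac C{\sqrt D}-\frac{TM^{2r}}D.
$$
Since $\varepsilon\ge\eta$, the two subtracted terms total at most $\varepsilon\nu/2$ when $C_q$ is large enough. ∎

### A.5 The upper bound

**Proof of Theorem 4.3.** Define
$$
\varphi(s)=\begin{cases}\frac12-s,&s\le0,\\ \frac12(1-s)^2,&0\le s\le1,\\ 0,&s\ge1,\end{cases}
\qquad F(w)=\mathbb E\,\varphi(y\langle w,x\rangle).
$$
The function $F$ is convex, and (A1) makes its gradient $1$-Lipschitz. By (A2), $F(\kappa u)=0$. The gradient $\mathbb E[\varphi'(y\langle w,x\rangle)\,yx]$ is a single query in either model.

Run accelerated gradient descent from zero, with step size one and projection onto $\{|w|\le\kappa\}$. We use Proposition 2 of Schmidt et al. (2011), specialized to exact projections. For a convex objective with $1$-Lipschitz gradient, constrained minimizer $w^*$ and gradient errors $\delta_i$, it states that
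$$
F(w_T)-F(w^*)\le\frac2{(T+1)^2}\Big(|w_0-w^*|+2\sum_{i=1}^Ti\,|\delta_i|\Big)^2.
$$
Here $2\sum_i i|\delta_i|$ is either zero or at most $T(T+1)D^{-1/5}\le1$. Thus
$$
F(w_T)\le\frac{2(\kappa+1)^2}{T^2}\le\frac{9\kappa^2}{2T^2}.
$$

Since $|w_T|\le\kappa$, an attack of radius $1/(2\kappa)$ can succeed only if $y\langle w_T,x\rangle\le1/2$. On that event $\varphi\ge1/8$. Markov's inequality gives $\mathrm{err}_{1/(2\kappa)}\le8F(w_T)\le36\kappa^2/T^2$. ∎
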